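# Computing $p$-Wasserstein distances on networks: almost linear algorithms and conditional lower bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the exact computation of the $p$-Wasserstein distance between atomic measures on a metric graph, for integer $p$ and polynomially bounded integer data. Let $n$ be the number of nodes and edges, with atoms counted as nodes. We give a deterministic algorithm that takes time $n^{1+o(1)}$ on trees and on networks with a bounded number of cycles, $(nk)^{1+o(1)}$ given a tree decomposition of width $k$, and $n^{3/2+o(1)}$ on planar networks. Next, we apply the method to $n$ points in two dimensions with $p=2$. It takes time $n^{1+o(1)}$ in the Euclidean plane, where it is exact, and in polygonal pipe networks with a bounded number of corners, where its error is inverse polynomial. Finally, for $p\ge2$, we show that the exponent $3/2$ is optimal under the all-pairs shortest paths hypothesis, and that general networks need essentially quadratic time under the minimum-weight clique hypothesis.

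## 1 Introduction

Optimal transport compares two distributions of mass through the cheapest way of rearranging one into the other. For probability measures $\mu,\nu$ on a metric space $(\Omega,d)$, this leads to the **Wasserstein distance**

$$W_p(\mu,\nu)=\min_{\pi\in\Pi(\mu,\nu)}\Big\{\int_{\Omega\times\Omega}d(x,y)^p\,\mathrm d\pi(x,y)\Big\}^{1/p},$$

where $\Pi(\mu,\n)$ is the set of couplings. On the real line the optimal coupling is monotone, so it is found by sorting. On a general space, two measures with $n$ atoms give a linear program with $n^2$ unknowns.

Pipe networks are usually modeled by metric graphs. Diffusion on such a graph is a gradient flow for $W_2$ [9], and the ISO3 gas model has been interpreted as a gradient flow for $W_3$ [11]. Burger, Fazeny, Mordant and Pietschmann [5] support the one-dimensional model by showing that the quadratic transport cost in a three-dimensional network converges to that of the graph as the pipes become thin. They also stress that geodesics branch at junctions. This destroys the order on which sorting relies. Their numerical example is solved by computing all pairwise distances and then solving an assignment problem.

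Fast exact algorithms are known in two situations. The first is $p=1$, where the problem is a minimum-cost flow on the graph itself and can be solved in almost linear time [4, 7]. The second is that of the line and the circle [8]. For $p>1$ and general masses, the best bound we know of, even on trees, is $n^{2+o(1)}$, obtained by applying [7] to the full cost matrix. The cost of such computations has motivated substitutes for $W_p$ on graphs [18]. For $W_2$ in the Euclidean plane with unit masses, about $n^{3/2}$ operations suffice for an exact solution with integer coordinates [21], and about $n^{5/4}$ for a fixed relative error [17].

This raises the question of how much the passage to a network actually saves. For integer $p\ge2$, polynomially bounded integer data and graphs with $n$ nodes and edges, we obtain the following answer.

| Network | Running time (Section 3) | Lower bound (Section 4) |
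|---|---|---|
| tree, or bounded number of cycles | $n^{1+o(1)}$ | $n$, the input size |
| given tree decomposition of width $O(n^\alpha)$, $0<\alpha\le\frac12$ | $n^{1+\alpha+o(1)}$ | $n^{1+\alpha-o(1)}$ under (APSP) |
| planar | $n^{3/2+o(1)}$ | $n^{3/2-o(1)}$ under (APSP) |
| arbitrary | $n^{2+o(1)}$, known from [7] | $n^{2-o(1)}$ under (MWC) |

Here (APSP) and (MWC) are standard hypotheses on shortest paths and minimum-weight cliques. The upper bounds also hold for a fully discrete step of the minimizing movement scheme. In Section 3.4 we treat pipes of positive width. In particular, we compute $W_2$ exactly in time $n^{1+o(1)}$ for arbitrary planar point sets with polynomially bounded integer coordinates and masses.

The main observation concerns *reduced* costs. After feasible dual potentials have been subtracted, the costs above can be described within a factor of four by a graph of nearly linear size. Solving the flow problem on that graph removes a quarter of the duality gap.

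Several ingredients are borrowed. Refinement through potentials underlies cost scaling [13] and the boosting arguments of [16, 23]. Complete bipartite subgraphs are compressed in [12], and this is combined with almost linear flow algorithms in [6]. Monge matrices speed up planar shortest paths in [10], and distances are encoded through separators in [14].

## 2 Transport problems on metric graphs

### 2.1 Metric graphs and input data

Let $\mathsf G=(\mathsf V,\mathsf E)$ be a finite connected graph whose edges are intervals of positive length, and let $d$ be its shortest path distance. We consider finitely supported measures and subdivide the edges so that every atom is a node. This preserves planarity and the number $\beta=|\mathsf E|-|\mathsf V|+1$ of independent cycles. The size of the graph is $n=|\mathsf G|:=|\mathsf V|+|\mathsf E|$.

The measures $\mu,\nu$ have nonnegative integer masses with common total $M$. We write

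$$\operatorname{OT}(\mu,\nu,c)=\min_{\pi\in\Pi(\mu,\nu)}\int c\,\mathrm d\pi,$$

so that $W_p^p(\mu/M,\nu/M)=\operatorname{OT}(\mu,\nu,d^p)/M$. The minimum is attained by an integer coupling.

**Standing assumptions.** The exponent $p$ is fixed. All lengths, masses, coordinates and costs are integers bounded by a fixed power of $n$. We count operations on words of $O(\log n)$ bits, and $\tilde O$ hides powers of $\log n$. Cost functions can be evaluated in time $\tilde O(1)$. All algorithms we construct are deterministic.

### 2.2 Dissections

**Definition 1 (Dissection).** A dissection of $\mathsf G$ is an ordering of its nodes. For a node $v$, let $\mathsf G_v$ be the connected component of $v$ after all earlier nodes have been deleted, and let $d_v(x)$ be the distance from $v$ to $x$ within $\mathsf G_v$. The size of the dissection is $S=\sum_v|\mathsf G_v|$.

We have $n\le S\le n^2$, and Dijkstra's algorithm gives all values $d_v(x)$ in time $\tilde O(S)$. Moreover,

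$$d(x,y)=\min\{d_v(x)+d_v(y)\mid x,y\in\mathsf G_v\}.\tag{1}$$

Indeed, each term on the right is the length of a walk from $x$ to $y$. Conversely, if $v$ is the earliest node on a shortest path, then the whole path lies in $\mathsf G_v$.

**Lemma 1.** *Dissections of the following sizes can be found, in time nearly linear in the stated bound:*

1. *$O(n(\beta+\log n))$ for every graph;*
2. *$O(nk\log n)$, given a tree decomposition of width $k\ge1$ with $O(n)$ bags;*
3. *$O(n^{3/2})$ for a planar graph.*

*Proof.* List the nodes of a separator first, and then order the separated pieces recursively. A node or edge can lie in $\mathsf G_v$ only if $v$ belongs to the separator of a piece containing it. It therefore suffices to add the separator sizes along a chain of pieces.

In the first case, delete one endpoint of each edge outside a spanning tree, and then use centroids of the remaining trees. The sum is $\beta+O(\log n)$. In the second case, use the bags at successive centroids of the decomposition tree, which gives $O(k\log n)$. In the third case, the planar separator theorem [20] gives $\sum_iO(\sqrt{(2/3)^in})=O(\sqrt n)$. ∎

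### 2.3 Minimum-cost flows

For a function $f$ on the arcs of a directed multigraph, let $\operatorname{div}f$ denote outflow minus inflow. A flow with supplies $b$ is a function $f\ge0$ that respects the capacities and satisfies $\operatorname{div}f=b$.

**Theorem 1 ([7], deterministic version [4]).** *For a feasible minimum-cost flow problem with $m$ arcs and polynomially bounded integer supplies, capacities and costs, an optimal integer flow can be computed in time $m^{1+o(1)}$.*

We also need dual variables. The residual graph of a flow consists of the unsaturated arcs and, with negated costs, the reversals of the arcs carrying flow.

**Lemma 2.** *In the same time one can compute an integer potential $\sigma$ with $c_a+\sigma(u)-\sigma(v)\ge0$ on every residual arc $a=(u,v)$ of the optimal flow. Its absolute value is at most the number of nodes times $\max_a|c_a|$.*

*Proof.* By optimality, the residual graph has no negative cycle. Add a root with arcs of cost zero to all nodes. The distances $\sigma$ from the root have the required properties.

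To compute them, use Theorem 1 to send one unit from the root to every node, with all capacities equal to the number of nodes. Such a flow $f$ costs

$$\sum_v\sigma(v)+\sum_{a=(u,v)}f_a\big(c_a+\sigma(u)-\sigma(v)\big).$$

The second sum is nonnegative and vanishes for a shortest path tree. Hence an optimal flow only uses arcs with $\sigma(v)=\sigma(u)+c_a$. These arcs reach every node from the root, so a graph search recovers $\sigma$. ∎

## 3 Exact transport through sparse flow problems

We begin with a classical notion and with the property on which the algorithm rests. A *block* is a cost function $c:A\times B\to\mathbb N_0$ on two finite sets. Its size is $|A|+|B|$, and its entries are evaluated only when needed.

**Definition 2 (Monge block).** A block with ordered rows and columns is Monge if $c_{ij}+c_{i'j'}\le c_{ij'}+c_{i'j}$ whenever $i\le i'$ and $j\le j'$.

**Definition 3 (Interval property).** A reduced cost of a block is a *nonnegative* function $r(x,y)=c(x,y)+u(x)-v(y)$, where $u,v$ are polynomially bounded and integer-valued. The block has the interval property if, for every reduced cost, a preprocessing of time $\tilde O(|A|+|B|)$ provides orders on $A$ and $B$ and a splitting

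$$r=P+Q,\qquad P,Q\ge0,$$

such that for every integer $\theta\ge0$ the sets $\{y\mid P(x,y)\le\theta\}$ and $\{x\mid Q(x,y)\le\theta\}$ are intervals, each computable in time $\tilde O(1)$.

### 3.1 Properties of the reduced cost

**Lemma 3.** *Every Monge block has the interval property.*

*Proof.* Adding functions of the row or of the column preserves the Monge inequality, so $r$ is Monge. Let $i(j)$ be the first row in which column $j$ of $r$ attains its minimum. Then $i(j)$ is nondecreasing. Otherwise there would be $j<j'$ with $i:=i(j')<i(j)=:i'$, and adding $r_{i'j}<r_{ij}$ to $r_{ij'}\le r_{i'j'}$ would contradict Definition 2. Consequently, all $i(j)$ are found in time $\tilde O(|A|+|B|)$ by scanning the middle column and recursing on both sides.

Set $Q_{ij}=r_{i(j),j}$ and $P=r-Q$. Both are nonnegative, and the columns of $Q$ are constant. The matrix $P$ is Monge and $P_{i(j),j}=0$. Therefore

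$$P_{i,j+1}\le P_{ij}-P_{i(j+1),j}\le P_{ij}\quad\text{if }i\ge i(j+1),$$

$$P_{ij}\le P_{i,j+1}-P_{i(j),j+1}\le P_{i,j+1}\quad\text{if }i\le i(j).$$

Thus row $i$ of $P$ is nonincreasing on the initial segment $\{j\mid i(j)\le i\}$ and nondecreasing on its complement. Its sublevel sets are intervals, which binary search locates. ∎

The quadratic cost in the plane is in general not Monge. Here the splitting comes from the partial Legendre transform, a classical tool for the planar Monge–Ampère equation.

**Lemma 4.** *For finite sets $A,B\subset\mathbb Z^2$, the block $c(x,y)=\|x-y\|^2$ has the interval property.*

*Proof.* Let the coordinates lie in $[-U,U]$, and write the reduced cost as $r(x,y)=\varphi(x)+\chi(y)-2x\cdot y$ with integer-valued $\varphi,\chi$. Define

$$\varphi^*(z)=\max_{x\in A}\{2x\cdot z-\varphi(x)\},\qquad H(s,t)=\min_{\zeta\in[-U,U]}\{\varphi^*(\zeta,t)-2s\zeta\}.$$

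The function $\varphi^*$ is convex, so $H$ is convex in $t$. As a minimum of affine functions of $s$, it is concave in $s$. Hence

$$P_x(t)=\varphi(x)-2x_2t+H(x_1,t),\qquad Q_y(s)=\chi(y)-2sy_1-H(s,y_2)$$

are convex functions of one variable, and

$$r(x,y)=P_x(y_2)+Q_y(x_1).$$

The definition of $\varphi^*$ gives $P_x\ge0$. Choosing $\zeta=y_1$ gives $Q_y\ge\chi(y)-\varphi^*(y)$, which is nonnegative because $r\ge0$. If we order $A$ by the first coordinate and $B$ by the second, the sublevel sets are intervals. By convexity, each is found with $O(\log n)$ evaluations of $H$ at integer arguments.

It remains to evaluate $H$ exactly. The regions on which $\varphi^*$ is affine form a power diagram. It can be built, together with a point location structure, in time $O(|A|\log n)$ [2, 15]. An affine piece active at a given rational point is then found in time $\tilde O(1)$.

For integers $s,t$, the function $\zeta\mapsto\varphi^*(\zeta,t)-2s\zeta$ has rational breakpoints with denominators at most $4U$. Bisection on the sign of the slope yields a closed interval of positive length below $(4U)^{-2}$ that contains a minimizer. It contains at most one breakpoint. On this interval, the function is therefore the maximum of the two pieces found at the endpoints, and its minimum is explicit. ∎

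Although the splitting is exact, we only use it to locate $r$ up to a constant factor.

**Lemma 5 (Sparse cover).** *Let $r$ be a reduced cost of a block with the interval property. In time $\tilde O(|A|+|B|)$ one can list rectangles $A_l\times B_l\subset A\times B$ with weights $w_l\in\mathbb N_0$, such that $\sum_l(|A_l|+|B_l|)=\tilde O(|A|+|B|)$ and*

$$\tilde r(x,y):=\min\{w_l\mid(x,y)\in A_l\times B_l\}\quad\text{satisfies}\quad\tilde r\le r\le4\tilde r.\tag{2}$$

*Proof.* Let $w$ be zero or a power of two, up to a polynomial bound for $r$. There are $O(\log n)$ such values. Put

$$R_w=\{(x,y)\mid P(x,y)\le2w,\ Q(x,y)\le2w\}.$$

On $R_w$ we have $r\le4w$. A pair with $r=0$ lies in $R_0$, and a pair with $w\le r<2w$ lies in $R_w$. So it suffices to write each $R_w$ as a union of rectangles and give them weight $w$.

By Definition 3, $R_w=\{(x,y)\mid y\in I_x,\ x\in J_y\}$ for intervals $I_x\subset B$ and $J_y\subset A$. Number both sets in their orders and split each of these intervals into $O(\log n)$ dyadic pieces. For dyadic intervals $J\subset A$ and $I\subset B$, form the rectangle

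$$\{x\in J\mid I\text{ is a piece of }I_x\}\times\{y\in I\mid J\text{ is a piece of }J_y\}.$$

The union of these rectangles is $R_w$. Each $x$ and each $y$ occurs for $O(\log^2n)$ pairs $(J,I)$, so the nonempty rectangles are obtained by listing and sorting these occurrences. ∎

### 3.2 From a factor of four to the exact solution

Consider an acyclic directed multigraph with integer supplies $b$ and two kinds of arcs.

- Each block $c:A\times B\to\mathbb N_0$ contributes an uncapacitated arc $a=(x,y)$ for every pair, with cost $C_a(t)=c(x,y)\,t$ for $t\ge0$.
- Each *single arc* has a convex cost $C_a:[0,M]\to[0,\infty)$, which takes integer values at integers and is affine in between.

We minimize $C(f)=\sum_aC_a(f_a)$ subject to $\operatorname{div}f=b$. The dual function is

$$D(\psi)=\inf_f\big\{C(f)+\langle\psi,\operatorname{div}f-b\rangle\big\},$$

where each $f_a$ ranges freely over the domain of $C_a$. Let $N$ be the number of nodes and single arcs plus the total size of the blocks. We assume $n\le N\le n^{O(1)}$.

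**Proposition 1.** *Suppose that the problem is feasible and that all blocks have the interval property. Then an integer flow $f$ with $\tilde O(N)$ nonzero entries and an integer potential $\psi$ with $C(f)=D(\psi)$ can be computed in time $N^{1+o(1)}$. In particular, both are optimal.*

*Proof.* By acyclicity, a feasible flow is at most $\|b\|_1$ on every arc. We can thus fix a polynomially bounded power of two $\Delta$ that exceeds the cost of every feasible flow. We maintain an integer potential $\psi$ with $D(\psi)\ge0$, starting from $\psi=0$. Its gap $\gamma=\min C-D(\psi)$ satisfies $0\le\gamma<\Delta$.

*Step 1: The approximate problem.* For $a=(u,v)$, let $C_a^\psi(t)$ be $C_a(t)+t(\psi(u)-\psi(v))$ minus its minimum over $t$. Then

$$C^\psi(f):=\sum_aC_a^\psi(f_a)=C(f)+\langle\psi,\operatorname{div}f-b\rangle-D(\psi).\tag{3}$$

The minimum of $C^\psi$ over feasible flows is $\gamma$.

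On a block, finiteness of $D(\psi)$ implies $C_a^\psi(t)=r(x,y)t$ with a reduced cost $r\ge0$. We replace this by $\tilde C_a(t)=\min\{\tilde r(x,y),\Delta\}\,t$, with $\tilde r$ from Lemma 5.

On a single arc, $C_a^\psi$ has integer slopes and vanishes at an integer. Keep such a zero. Round the absolute value of each nonzero slope down to a power of two, cap it at $\Delta$, and keep its sign. The resulting function $\tilde C_a\ge0$ is convex and has $O(\log n)$ pieces, which binary search finds.

The sum $\tilde C=\sum_a\tilde C_a$ satisfies $\tilde C\le C^\psi$. An integer flow with $\tilde C(f)<\Delta$ uses no capped slope, and therefore

$$C^\psi(f)\le4\tilde C(f).\tag{4}$$

*Step 2: Solving it.* Replace each rectangle $A_l\times B_l$ by a new node, with arcs of cost $\min\{w_l,\Delta\}$ from $A_l$ and arcs of cost zero to $B_l$. Give these arcs capacity $\|b\|_1+1$. The graph remains acyclic, so they are never saturated. Replace each single arc by one parallel arc for each affine piece, and record the constant $\tilde C_a(0)$.

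This is an ordinary minimum-cost flow problem with $\tilde O(N)$ arcs. A flow $f$ lifts to it at cost $\tilde C(f)$ by using a cheapest rectangle for each block arc. Conversely, greedily pairing inflow with outflow at each new node turns an integer flow into an integer flow of the original graph. The latter has $\tilde O(N)$ nonzero entries and no larger cost.

Theorem 1 thus gives an integer minimizer $f$ of $\tilde C$. Its value $\tilde\gamma$ is an integer with $\tilde\gamma\le\gamma<\Delta$, and (4) yields

$$\tilde\gamma\le\gamma\le4\tilde\gamma.\tag{5}$$

If $\tilde\gamma=0$, then (3) and (4) give $C(f)=D(\psi)$, and we stop.

*Step 3: Updating the potential.* Let $\sigma$ be the potential of Lemma 2 for the sparse problem. Its sign conditions say that the optimal flow minimizes the Lagrangian arc by arc. This remains true without the capacities on the rectangle arcs, since they are not saturated. Now lift an arbitrary $f'$, feasible or not. The lift has zero divergence at the new nodes, so

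$$\tilde C(f')+\langle\sigma,\operatorname{div}f'-b\rangle\ge\tilde\gamma.$$

Together with (3) and $C^\psi\ge\tilde C$, this gives $D(\psi+\sigma)\ge D(\psi)+\tilde\gamma$. By (5), replacing $\psi$ with $\psi+\sigma$ reduces the gap to at most $3\gamma/4$.

Once $\gamma<1$, we have $\tilde\gamma=0$. The algorithm therefore stops after $O(\log\Delta)=O(\log n)$ rounds. Each update is bounded by $\tilde O(N)\Delta$, so all numbers remain polynomially bounded and each round takes time $N^{1+o(1)}$. ∎

### 3.3 Main results

We now return to metric graphs. There is no global order on the transported mass, but there is one at each node: among the particles passing through it, those that start closest travel farthest beyond it.

**Theorem 2.** *Let $h:\mathbb N_0\to\mathbb N_0$ be convex and nondecreasing. Under the standing assumptions, and given a dissection of size $S$, one can compute $\operatorname{OT}(\mu,\nu,h(d))$, an optimal coupling and optimal Kantorovich potentials exactly in time $S^{1+o(1)}$. In particular, for every integer $p\ge1$, the value $W_p^p$ can be computed exactly in time*

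1. *$(n(\beta+1))^{1+o(1)}$ on a network with $\beta$ independent cycles;*
2. *$(nk)^{1+o(1)}$, given a tree decomposition of width $k\ge1$ with $O(n)$ bags;*
3. *$n^{3/2+o(1)}$ on a planar network.*

*Proof.* Take two copies $x^+,x^-$ of every node, with supplies $\mu(x)$ and $-\nu(x)$. For each $v$, introduce the block of arcs $x^+\to y^-$, where $x,y\in\mathsf G_v$, with cost

$$h\big(d_v(x)+d_v(y)\big).$$

By (1) and monotonicity of $h$, the cheapest arc from $x^+$ to $y^-$ costs $h(d(x,y))$. The flow problem and its dual are therefore the Kantorovich problem and its dual.

Order the rows of the block by increasing $d_v$ and the columns by decreasing $d_v$. For $s\le s'$ and $t\ge t'$, convexity gives

$$h(s+t)+h(s'+t')\le h(s+t')+h(s'+t).$$

Thus each block is Monge. Their total size is $O(S)$, so Lemma 3 and Proposition 1 prove the first assertion. The three bounds follow from Lemma 1. ∎

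The target measure may also be optimized, as in the minimizing movement scheme for gradient flows.

**Corollary 1.** *Let $F_y:\{0,\dots,M\}\to\mathbb N_0$ be convex for each node $y$. Within the time bounds of Theorem 2 one can minimize*

$$\operatorname{OT}(\mu,\nu,h(d))+\sum_yF_y(\nu(y))$$

*exactly over all nonnegative integer measures $\nu$ on the nodes with total mass $M$.*

*Proof.* Set the supplies at the nodes $y^-$ to zero. Add a sink with supply $-M$, and join each $y^-$ to it by a single arc with cost $F_y$. Then apply Proposition 1. ∎

*Remark 1 (Other exponents).* For rational $p\ge1$ and a positive integer $K$, the function $h(t)=\lfloor Kt^p\rfloor+t^2$ is nondecreasing. It is convex, because rounding changes a second difference by less than two. Since $|h(t)/K-t^p|\le(1+t^2)/K$, any fixed inverse polynomial accuracy is reached within the same time bounds.

*Remark 2 (Discretized pipes).* The example in [5] uses pixels joined to their eight neighbors. If a pipe has at most $k$ cells in each cross section, pairs of consecutive cross sections form a tree decomposition of width below $2k$. Up to subpolynomial factors, the running time is then the number of cells times the size of the cross section.

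### 3.4 Pipes of positive width

In two dimensions the dependence on the cross section can be avoided by working with the domain itself. In this subsection, $n$ is the number of atoms. We start with a single convex pipe, where the ground distance is Euclidean.

**Theorem 3.** *Let $\mu,\nu$ be supported on $n$ points of the plane, with polynomially bounded integer coordinates and masses. Then $\operatorname{OT}(\mu,\nu,\|x-y\|^2)$, an optimal coupling and optimal potentials can be computed exactly in time $n^{1+o(1)}$.*

*Proof.* Apply Proposition 1 to the single block of Lemma 4. ∎

Now let $\Omega\subset\mathbb R^2$ be a compact connected domain bounded by disjoint simple polygons, and let $d_\Omega$ be its shortest path distance. The cost $d_\Omega^2$ is the planar counterpart of the cost studied in [5].

**Theorem 4.** *Fix $k$ and $\kappa>0$. Suppose that $\Omega$ has at most $k$ corners and that $\mu,\nu$ are supported on $n$ interior points, all coordinates and masses being polynomially bounded integers. Then a coupling whose cost is within $n^{-\kappa}$ of $\operatorname{OT}(\mu,\nu,d_\Omega^2)$ can be computed in time $n^{1+o(1)}$.*

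*Proof.* Call a pair $(x,y)$ *free* if the segment $[x,y]$ misses $\partial\Omega$. For a free pair, $d_\Omega(x,y)=\|x-y\|$. For any other pair, a shortest path contains a corner. Indeed, it either bends at a corner, or it is a segment touching the boundary. In the second case, touching the interior of a side forces it to run along that side.

We first partition the free pairs into rectangles. Classify each atom by its position relative to every side $[v,w]$: it lies in one of two open half-planes or on one of the two rays extending the side. Record also the signs of the coordinates of $x-v$ for every corner $v$. This gives a bounded number of classes.

If $x,y$ lie in the same open half-plane, or both on the line through $v,w$, their classes decide whether $[x,y]$ meets $[v,w]$. Otherwise the segments meet exactly when

$$\det(x-v,y-v)\,\det(x-w,y-w)\le0.$$

Given the classes, the sign of $\det(x-v,y-v)$ is either known or determined by comparing the slopes of $x-v$ and $y-v$. Hence, on a pair of classes, freeness depends on at most $k$ comparisons between a number attached to $x$ and a number attached to $y$.

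For one comparison, recursive splitting at the median partitions $A\times B$ into rectangles of total size $O((|A|+|B|)\log n)$ on which its outcome is constant. Repeating this $k$ times partitions the free pairs into rectangles of total size $O(n\log^kn)$.

Let $K$ be a large integer. Give these rectangles the cost $\|Kx-Ky\|^2$, so that Lemma 4 applies. For each atom $x$ and corner $v$, compute $\delta_v(x)\in\mathbb N_0$ within distance one of $Kd_\Omega(x,v)$. This is a shortest path computation on at most $k+1$ points. For each corner, add the block $(\delta_v(x)+\delta_v(y))^2$ on all pairs, which is Monge as in Theorem 2.

The cheapest arc from $x$ to $y$ now costs $K^2d_\Omega(x,y)^2+O(K\operatorname{diam}(\Omega,d_\Omega))$. Proposition 1 therefore gives a coupling with error $O(M\operatorname{diam}(\Omega,d_\Omega)/K)$, and a polynomially bounded $K$ suffices. ∎

*Remark 3 (Regular grids).* On a full rectangular grid with $n$ points in fixed dimension $m$, the cost $\sum_{i=1}^m|x_i-y_i|^p$ with integer $p$ can also be treated exactly in time $n^{1+o(1)}$. Following [3], take $m+1$ copies of the grid and change only coordinate $i$ between copies $i$ and $i+1$. Each grid line gives a Monge block, and the total size is $O(n)$. Proposition 1 applies, and decomposing the flow into paths gives the coupling. This includes $W_2$ between three-dimensional histograms.

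## 4 Lower bounds

We use two hypotheses that are common in fine-grained complexity, see [19, 22]. Both concern graphs with $q$ nodes and polynomially bounded integer weights. In this section, $\varepsilon$ does not depend on the degree of the polynomial bound.

**(APSP)** For no $\varepsilon>0$ can all pairwise distances be computed in time $O(q^{3-\varepsilon})$.

**(MWC)** For no $K\ge3$ and $\varepsilon>0$ can the minimal total edge weight of a $K$-clique be computed in time $O(q^{K-\varepsilon})$.

The reductions are suggested by the space-time view of transport discussed in [5]. With a strictly convex cost, packets starting at different distances from a region cross it at different times and do not exchange mass. A single transport problem can thus use the same region for many independent computations.

### 4.1 Planar networks

Encoding a matrix in the distances of a grid goes back to [14, 1]. Planarity imposes a Monge-type inequality on such distances. In the next lemma, the convexity of $t^p$ cancels the term needed for this inequality and leaves an arbitrary matrix.

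**Lemma 6.** *Let $p,k\ge2$ and $R\ge1$ be integers, and let $0<\eta\le1$. Let $\Gamma\in\mathbb Z^{k\times k}$ satisfy $|\Gamma_{ij}|\le R$. For $1\le\tau\le k$, let $\mu^\tau,\nu^\tau\in\mathbb N_0^k$ have equal total mass, at most $k$. With $O(k^2)$ arithmetic operations one can construct positive integer lengths on the $2k\times2k$ grid, integer measures $\mu,\nu$ of equal mass at most $k^2$, and integers $L,Z$ such that*

$$\Big|\frac{\operatorname{OT}(\mu,\nu,d^p)-Z}{pL^{p-1}}-\sum_{\tau=1}^k\operatorname{OT}(\mu^\tau,\nu^\tau,\Gamma)\Big|\le\eta.\tag{6}$$

*The number $L\le(kR/\eta)^{O(1)}$ depends only on $p,k,R,\eta$. All lengths are at most $3L$, and all distances between the two supports are at most $2L$.*

*Proof.* Put $g=k^2R$ and

$$N_{ij}=\Gamma_{ij}-g(j-i)^2,\qquad e_{ij}=N_{ij}-N_{i+1,j}.$$

Then $|N_{ij}|\le gk^2$ and $e_{ij}-e_{i,j+1}\ge2g-4R\ge0$. Let $\lambda$ be the least multiple of $2g$ above $C_pg^2k^8/\eta$, for a sufficiently large constant $C_p$. Set $L=(p-1)\lambda^2/(2g)$.

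*The core.* On the nodes $(i,j)$ with $1\le i,j\le k$, give horizontal edges length $\lambda$. Give the vertical edge from $(i,j)$ to $(i+1,j)$ length $\lambda+e_{ij}>0$. We claim that

$$d\big((i,1),(k,j)\big)=\lambda(k-1+j-i)+N_{ij}-N_{kj}.\tag{7}$$

This is the length of the path along row $i$ and then down column $j$. A path within the first $j$ columns cannot be shorter, because the vertical lengths are nonincreasing in the column index. A path that leaves these columns uses two additional horizontal edges and saves at most $4gk^3<2\lambda$ on vertical edges. This proves (7).

*The measures.* To the left of $(i,1)$, attach a path with nodes $x_{i1},\dots,x_{ik}$, where $x_{i\tau}$ has distance $2k\lambda\tau$ from $(i,1)$. Below $(k,j)$, attach a path with nodes $y_{jk},\dots,y_{j1}$, where $y_{j\tau}$ has distance

$$L-\lambda(k-1)+N_{kj}-2k\lambda\tau>0$$

from $(k,j)$. Set $\mu(x_{i\tau})=\mu_i^\tau$ and $\nu(y_{j\tau})=\nu_j^\tau$. By (7),

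$$d(x_{i\tau},y_{j\tau'})=L+\lambda z+N_{ij},\qquad z=2k(\tau-\tau')+j-i.$$

Here $|z|\le2k^2$ and $|\lambda z+N_{ij}|\le3k^2\lambda\le L$. Completing the graph to a $2k\times2k$ grid with edges of length $3L$ does not change these distances.

*The cost.* Since $(p-1)/(2L)=g/\lambda^2$, the binomial expansion gives

$$\frac{d(x_{i\tau},y_{j\tau'})^p-L^p}{pL^{p-1}}=\lambda z+\Big[g\big(z^2-(j-i)^2\big)+\Gamma_{ij}\Big]+O_p\Big(\frac{g^2k^6}{\lambda}\Big).$$

The total mass is at most $k^2$, so the last term contributes at most $\eta$. The quantity $z$ is a function of the source plus a function of the target. Hence $Z=\int(L^p+pL^{p-1}\lambda z)\,\mathrm d\pi$ is the same explicitly known integer for all couplings $\pi$.

It remains to minimize the integral of the bracket, and we may restrict to integer couplings. The bracket equals $\Gamma_{ij}$ if $\tau=\tau'$. Otherwise $|z|\ge k+1$, and it is at least $4kg+\Gamma_{ij}$. A coupling using a pair with $\tau\ne\tau'$ thus costs at least $4kg-g$, whereas a coupling using no such pair costs at most $g$. The minimum is therefore $\sum_\tau\operatorname{OT}(\mu^\tau,\nu^\tau,\Gamma)$, which proves (6). ∎

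**Theorem 5.** *Assume (APSP). Let $p\ge2$ be an integer, $0<\alpha\le1/2$ and $\varepsilon>0$. No algorithm computes $W_p^p$ exactly in time $O(n^{1+\alpha-\varepsilon})$ on all rectangular grids of size $n$ and height $O(n^\alpha)$ with polynomially bounded integer lengths and masses.*

*Proof.* We may assume $\varepsilon<\alpha$. By [22], (APSP) excludes algorithms of time $O(q^{3-\delta})$, for any $\delta>0$, for the *negative triangle problem*. Given polynomially bounded integer $q\times q$ matrices $X,Y,V$, this problem asks whether

$$X_{\tau i}+Y_{ij}+V_{j\tau}<0\quad\text{for some }\tau,i,j.$$

For such an instance, put $k=2q$. For $i,j,\tau,\tau'\le q$, define

$$\Gamma_{ij}=Y_{ij},\qquad\Gamma_{i,q+\tau}=-X_{\tau i},\qquad\Gamma_{q+\tau,j}=-V_{j\tau},\qquad\Gamma_{q+\tau,q+\tau'}=0.$$

For $\tau\le q$, let $\mu^\tau=\nu^\tau$ have unit masses at $1,\dots,q$ and mass $q$ at $q+\tau$. For $\tau>q$, let both vanish.

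For $\tau\le q$, a coupling of $\mu^\tau$ and $\nu^\tau$ is determined by its upper left $q\times q$ block. This can be any nonnegative matrix $(\pi_{ij})$ with row and column sums at most one. The cost of the coupling is

$$-\sum_iX_{\tau i}-\sum_jV_{j\tau}+\sum_{i,j\le q}\pi_{ij}\,(X_{\tau i}+Y_{ij}+V_{j\tau}).$$

Consequently, the integer

$$\sum_\tau\operatorname{OT}(\mu^\tau,\nu^\tau,\Gamma)+\sum_{\tau,i}X_{\tau i}+\sum_{j,\tau}V_{j\tau}\tag{8}$$

is negative if there is a negative triangle, and zero otherwise.

Now take an instance of order $q_0$, and put $q=\lceil q_0^{3\alpha/(1+\alpha)}\rceil$. Cover each index set by $\lceil q_0/q\rceil$ groups of size $q$. This gives $T=\lceil q_0/q\rceil^3$ instances of order $q$. Apply Lemma 6 to each of them, with a common bound $R$ and $\eta=1/(3T)$.

Place the $T$ grids side by side and join them by edges of length $2Lk^2T$. Moving one unit across such an edge costs more than a whole coupling that stays within the individual grids. The optimal costs therefore add. By (6), the total optimal cost determines the sum of the integers (8), and hence decides the original instance.

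The resulting grid has size $n=\Theta(Tq^2)=\Theta(q_0^{3/(1+\alpha)})$ and height $4q=O(n^\alpha)$. It is built in time $\tilde O(n)$. The supposed algorithm would thus detect negative triangles in time $O(q_0^{3-3\varepsilon/(1+\alpha)})$, a contradiction. ∎

*Remark 4.* These grids are planar and have explicit tree decompositions of width $O(n^\alpha)$. Under (APSP), the third bound in Theorem 2 is therefore optimal up to subpolynomial factors, and so is the second for widths $n^\alpha$ with $\alpha\le1/2$. For $p=1$, the same instances are solved in almost linear time by Theorem 1.

### 4.2 General networks

Without small separators, forming the full cost matrix is essentially optimal.

**Theorem 6.** *Assume (MWC). Let $p\ge2$ be an integer and $\varepsilon>0$. No algorithm computes $W_p^p$ exactly in time $O(n^{2-\varepsilon})$ on all metric graphs of size $n$ with polynomially bounded integer lengths and masses.*

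*Proof.* Assume $\varepsilon<1$, choose an integer $l>1/\varepsilon$, and put $K=2l+1$. Take $K$ copies of the node set of a clique instance, and give non-adjacent pairs a sufficiently large weight. Denote the weights between copies $s$ and $t$ by $\omega_{st}$, with indices modulo $K$, and let $R\ge1$ bound their absolute values. By shifting $\omega_{01}$ and using binary search, it suffices to detect a clique of negative weight with one node in each copy.

We use a layered graph as in [19]. For $0\le t\le K$, layer $t$ consists of all $l$-tuples $(v_t,\dots,v_{t+l-1})$. Join this tuple to $(v_{t+1},\dots,v_{t+l})$ in the next layer by an edge of length

$$Z+\sum_{s=1}^l\omega_{t,t+s}(v_t,v_{t+s}),\qquad Z=(K+1)lR.$$

Number the $l$-tuples by $\tau=1,\dots,T$, where $T=q^l$, and let $a_\tau,b_\tau$ be their copies in layers $0$ and $K$.

A path with $K$ edges from $a_\tau$ to $b_\tau$ selects one node in each copy, and it counts each pair of copies exactly once. Its length is $KZ$ plus the weight of the selected clique. Paths with more edges have length at least $(K+1)(Z-lR)=KZ$. Add an edge of length $KZ$ between $a_\tau$ and $b_\tau$ for every $\tau$. Then $d(a_\tau,b_\tau)\le KZ$, with strict inequality for some $\tau$ exactly when a negative clique exists.

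Set $\Lambda=p(3T)^pKZ$. Attach a unit source to $a_\tau$ by an edge of length $\Lambda\tau$, and a unit target to $b_\tau$ by an edge of length $\Lambda(2T-\tau)$. Some optimal coupling is a permutation $\varsigma$. If $\varsigma$ is not the identity, the positive integers $2T+\tau-\varsigma(\tau)$ have mean $2T$ and are not all equal. By strict convexity and integrality, the cost is then at least $\Lambda^p(T(2T)^p+1)$. The identity costs at most

$$T(2T\Lambda+KZ)^p\le\Lambda^p\big(T(2T)^p+\tfrac13\big).$$

Hence the identity is optimal, and

$$\operatorname{OT}(\mu,\nu,d^p)=\sum_\tau\big(2T\Lambda+d(a_\tau,b_\tau)\big)^p.$$

This is smaller than $T(2T\Lambda+KZ)^p$ exactly when there is a negative clique. The graph has size $n=O(q^{l+1})$, and $(l+1)(2-\varepsilon)<K$. The supposed algorithm would therefore contradict (MWC). ∎

*Remark 5 (Scope).* The running times are asymptotic. They inherit the large subpolynomial factor of Theorem 1, and no implementation is claimed. The reduction to $O(\log n)$ sparse flow problems can, however, be combined with any exact flow solver. The results do not cover arbitrary point sets in three dimensions, or the dynamic distances with mass storage on nodes reviewed in [5].
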